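\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}

\DeclareMathOperator{\E}{\mathbb{E}}
\DeclareMathOperator{\avg}{avg}
\DeclareMathOperator{\tail}{tail}
\def\R{{\mathbb R}}
\def\B{{\mathcal B}}
\def\X{{\mathcal X}}
\def\Ne{{N_{\mathrm{eff}}}}

\title{Minimax Rates for Private Personalized Federated Learning\\
without Bounded Gradients}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In personalized federated learning, $N$ users with $n$ samples each fit a shared
$d$-dimensional parameter together with local ones. For smooth convex losses under
user-level joint differential privacy, Bietti et al.\ (2022) proved an excess risk
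bound whose privacy term is proportional to a uniform bound on the gradients and does
not decrease with~$n$. We remove the bounded gradient assumption and use only the
gradient variance at the optimum. The shared parameter can then be learned at the
non-private rate for $\min\{N,\,N\epsilon/\sqrt{d\log(1/\delta)}\}$ users. In
particular, the cost of privacy decays as $1/n$ on noiseless problems. For a wide
range of privacy parameters we prove a lower bound that matches up to an absolute
constant. For additive models, we also attain the upper bound without knowing how
different the users are, with no logarithmic loss.
\end{abstract}

\section{Introduction}

The users of a federated system rarely share a data distribution, and each of them
usually has too little data to learn alone. Personalization addresses both problems
by pairing a shared parameter $w\in\R^d$ with a local parameter
$\theta_i\in\R^{d_\theta}$ for each user. If user~$i$ holds $n$ samples from a
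distribution~$P_i$, the goal is to minimize
\begin{equation}\label{eq:opt}
f(w,\theta_{1:N}) := \frac1N\sum_{i=1}^N f_i(w,\theta_i),
\qquad f_i(w,\theta_i):=\E_{\xi\sim P_i}f_i(w,\theta_i,\xi).
\end{equation}
The natural privacy requirement is user-level joint differential privacy (JDP): what
all the other users see should reveal little about the dataset of any one user.

\citet[Theorem~4.5]{bietti} analyze a private stochastic gradient method
for~\eqref{eq:opt} with convex $L$-smooth losses. Fix a minimizer. Let $W$ be the norm
of its shared part, $R$ the root mean square norm of its local parts, and
$\sigma_w^2,\sigma_\theta^2$ the gradient variances of the two blocks at this point,
averaged over users. For every value of their personalization parameter, their bound
is at least of order
\begin{equation}\label{eq:old}
\frac{L(R^2+W^2)}{n}+\frac{\sigma_\theta R}{\sqrt n}+\frac{\sigma_wW}{\sqrt{Nn}}
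+GW\kappa,
\qquad \kappa:=\frac{\sqrt{d\log(1/\delta)}}{N\epsilon}.
\end{equation}
Here $G$ bounds $\|\nabla_wf_i(w,\theta_i,\xi)\|$ over all parameters and samples. The
statistical terms shrink when the noise at the optimum is small, but the privacy term
does not. It is infinite for unconstrained least squares. This leads us to ask:

\medskip
\noindent\textbf{What is the cost of privacy when gradients are controlled only at the
optimum?}
\medskip

We show that privacy only reduces the number of users whose data can be pooled. Our
algorithm has excess risk of order
\begin{equation}\label{eq:new}
\frac{LR^2}{n}+\frac{\sigma_\theta R}{\sqrt n}
+\frac{LW^2}{\Ne\, n}+\frac{\sigma_wW}{\sqrt{\Ne\, n}},
\qquad \Ne:=\max\{1,\min\{N,1/\kappa\}\},
\end{equation}
after at most $\Ne$ rounds, for arbitrary distributions $P_1,\dots,P_N$. Each user
deploys a locally adjusted copy of~$w$. In additive models this adjustment is simply
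part of~$\theta_i$.

A second tuning of the algorithm exploits lighter tails and is never worse
than~\eqref{eq:old}, up to a constant (Theorem~\ref{thm:main}). We prove
that~\eqref{eq:new}, capped by the trivial bounds, is the minimax rate up to an
absolute constant, including its dependence on~$\delta$ (Theorem~\ref{thm:minimax}).
Finally, we extend the upper bound to unequal sample sizes and to unknown~$R$
(Section~\ref{sec:ext}).

\section{Related Work}

\paragraph{Model personalization.}
Tying local models to a shared center by a quadratic penalty is a standard device
\citep{denevi,dinh}. \citet{chen} study its minimax properties for strongly convex
losses, \citet{duan} use a norm penalty for robustness, and \citet{khodak} learn the
similarity of tasks online. These works are not private. Our algorithm is a noisy
version of the Moreau envelope method of \citet{dinh}, with a Huber-type penalty.

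\paragraph{Privacy.}
The closest work is that of \citet{bietti}. \citet{hu} privatize the quadratic
coupling without giving statistical rates. \citet{huang} treat~\eqref{eq:opt} for
Lipschitz losses; when each owner's whole dataset is protected, their privacy term does
not decrease with~$n$ either. \citet{jain} study shared linear representations, and
\citet{aliakbarpour} separate several privacy models for personalization.

When all users have the same distribution, the cost of privacy is known to decrease
with~$n$ \citep{levy}. For Lipschitz losses it is $GW\kappa/\sqrt n$ up to logarithms
\citep{asiliu,lowyliuasi}. \citet{lowy} determines the rate up to logarithms under
moment bounds on $\sup_w\|\nabla f(w,\xi)\|$. With a second moment $G_2^2$ and
$\kappa\le1$, his privacy term is $G_2W\sqrt{\kappa/n}$. The results of these last
three papers need no smoothness and produce a single private model, so ours do not
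subsume them. For smooth losses under JDP, we allow different distributions, remove the
logarithms, and replace $G_2$ by the noise at the optimum. The last change matters
because $G_2$ can be of order $LW$ when $\sigma_w=0$. In that case
$LW^2\sqrt{\kappa/n}$ improves to $LW^2\kappa/n$.

\paragraph{Low-noise rates and techniques.}
Rates that interpolate between $1/n$ and $1/\sqrt n$ are classical without privacy
\citep{srebro}. Under item-level privacy, \citet{arora} study smooth non-Lipschitz
losses and \citet{asi} study noiseless problems. The latter also use an infimal
convolution in place of clipping, which is the role of the linear part of our penalty.
Our upper bound builds on stability analysis \citep{bousquet,bftt}, in the on-average
form of \citet{lei}. Our lower bound combines fingerprinting \citep{buv}, group privacy
to obtain the factor $\sqrt{\log(1/\delta)}$ \citep{steinke}, and rare informative
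samples \citep{barber,lowy}.

\section{Preliminaries}

We write $\avg_i$ for $\frac1N\sum_{i=1}^N$. Norms are Euclidean, and $\lesssim$ hides
absolute constants only.

\subsection{Problem setting}

The datasets $S_i\sim P_i^{\otimes n}$ are independent, and $f_i(x,S_i)$ denotes the
empirical risk of a pair $x=(u,\theta)$. User~$i$ outputs $x_i=(u_i,\theta_i)$, where
$u_i$ is their copy of the shared parameter. We measure
\[
F(x_{1:N}):=\avg_i f_i(x_i)
\]
against $f(z^*)$ for a reference point $z^*=(w^*,\theta_{1:N}^*)$. We identify
$w\in\R^d$ with $(w,0)$, so that $x-w=(u-w,\theta)$.

\paragraph{Additive model.}
We call a problem \emph{additive} if $f_i(w,\theta_i,\xi)=\ell_i(w+\theta_i,\xi)$. This
includes the linear models of \citet{bietti}. For any $w$, the pair $(u_i,\theta_i)$ is
then equivalent to $(w,\theta_i+u_i-w)$, so $F$ is exactly the
objective~\eqref{eq:opt}.

For general models, local copies cannot be avoided if the cost of privacy is to decay
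with~$n$. Indeed, suppose the losses ignore $\theta_i$ and the $P_i$ are point masses.
Finding a common $w$ is then private empirical risk minimization on $N$ records, whose
error has a lower bound independent of~$n$ \citep{bst}. We give a guarantee for a
common $w$ as well.

\subsection{User-level (joint) differential privacy}

Throughout, $0<\delta\le1/e$ and $0<\epsilon\le\log(1/\delta)$.

\begin{definition}[\citealp{dwork,kearns}]
A mechanism $M$ is $(\epsilon,\delta)$-DP with respect to user~$i$ if
$\Pr[M(D)\in E]\le e^\epsilon\Pr[M(D')\in E]+\delta$ for every event $E$ and all
$D,D'$ that differ only in~$S_i$. A mechanism with one output per user is
$(\epsilon,\delta)$-JDP if, for every~$i$, the outputs of the users other than $i$ are
jointly $(\epsilon,\delta)$-DP with respect to user~$i$.
\end{definition}

We use the \emph{billboard lemma} \citep{hsu}. It states that a mechanism is
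$(\epsilon,\delta)$-JDP if the server's broadcasts are $(\epsilon,\delta)$-DP with
respect to every user, and each user's output depends only on the broadcasts and on
their own data.

\section{Main Algorithm and Analysis}

Let $\B=\{w:\|w\|\le W\}$ and $\X=\B\times\R^{d_\theta}$. For
$\lambda,\lambda_\theta\ge\mu>0$ and $C\in[0,\infty]$, define the penalty
\begin{equation}\label{eq:pen}
\psi(v,\theta):=\phi(v)+\frac{\lambda_\theta}{2}\|\theta\|^2,
\qquad \phi(v):=\int_0^{\|v\|}\min\{\lambda r,\;4C+\mu r\}\,dr .
\end{equation}
The function $\phi$ is a Huber function plus $\frac\mu2\|v\|^2$. It is $\mu$-strongly
convex and $\lambda$-smooth, and it equals $\frac\lambda2\|v\|^2$ when $C=\infty$.

In Algorithm~\ref{alg}, users send gradients of the penalty. These are bounded however
large the gradients of the loss may be.

\begin{algorithm}[h]
\caption{Private proximal personalization}\label{alg}
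\begin{algorithmic}[1]
\STATE \textbf{Input:} penalty $\psi$, step size $\eta$, rounds $T$, message bound
$\Gamma$, noise level $\sigma_\zeta$. Set $w_0=0$.
\FOR{$t=0,\dots,T-1$}
\FOR{each user $i$}
\STATE $x_{i,t}=(u_{i,t},\theta_{i,t})=\arg\min_{x\in\X}\{f_i(x,S_i)+\psi(x-w_t)\}$
\STATE Send $g_{i,t}=-\nabla\phi(u_{i,t}-w_t)$, clipped to norm at most $\Gamma$
\ENDFOR
\STATE Broadcast $w_{t+1}=\Pi_\B\big(w_t-\eta(\avg_ig_{i,t}+\zeta_t)\big)$, where
$\zeta_t\sim\mathcal N(0,\sigma_\zeta^2I_d)$
\ENDFOR
\STATE The server outputs $\bar w=\frac1T\sum_{t<T}w_t$. User $i$ outputs
$\bar x_i=(\bar u_i,\bar\theta_i)=\frac1T\sum_{t<T}x_{i,t}$.
\end{algorithmic}
\end{algorithm}

\paragraph{Privacy analysis.}
Privacy requires no assumption on how the data are generated. All proofs are in
Appendix~\ref{app}.

\begin{theorem}[Privacy]\label{thm:privacy}
Algorithm~\ref{alg} is $(\epsilon,\delta)$-JDP when
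\begin{equation}\label{eq:noise}
\sigma_\zeta=\frac{4\Gamma\sqrt{T\log(1/\delta)}}{N\epsilon}.
\end{equation}
\end{theorem}

\paragraph{Generalization analysis.}
We make two assumptions. The reference point in the first is typically a minimizer
of~$f$, but it need not be.

\begin{assumption}[Reference point]\label{ass:ref}
We have $\|w^*\|\le W$ and $\avg_i\|\theta_i^*\|^2\le R^2$, with $W,R>0$. The loss of
user $i$ at $x_i^*:=(w^*,\theta_i^*)$ is integrable.
\end{assumption}

\begin{assumption}[Convexity and smoothness]\label{ass:smooth}
Each $f_i(\cdot,\xi)$ is convex on $\R^d\times\R^{d_\theta}$ with $L$-Lipschitz
gradient.
\end{assumption}

For comparison with~\eqref{eq:old}, let $G\in(0,\infty]$ be an almost sure bound on
$\sup_x\|\nabla_wf_i(x,\xi)\|$ for all~$i$. The value $G=\infty$ is allowed.

\paragraph{Gradient variances.}
Let $e_i=(e_{w,i},e_{\theta,i}):=\nabla f_i(x_i^*,S_i)-\nabla f_i(x_i^*)$. Let
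$\sigma_w,\sigma_\theta\in(0,\infty)$ satisfy
\[
\avg_i\E\|e_{w,i}\|^2\le\sigma_w^2/n,\qquad
\avg_i\E\|e_{\theta,i}\|^2\le\sigma_\theta^2/n .
\]
These are bounds on the per-sample variances used by \citet{bietti}. We also define
\[
\tail(C):=\avg_i\E(\|e_{w,i}\|-C)_+,\qquad
\tau:=\min_{C\ge0}\{\kappa C+\tail(C)\}.
\]
For $\kappa\le1$ and a random user, $\tau$ is the part of the mean of $\|e_{w,i}\|$
that comes from the largest $\kappa$-fraction of its values.

\begin{theorem}[Generalization]\label{thm:main}
Let Assumptions~\ref{ass:ref} and~\ref{ass:smooth} hold. Run Algorithm~\ref{alg} with
the noise level~\eqref{eq:noise} and
\[
\mu=\frac{48L}{n},\qquad
\lambda_\theta=\mu+\frac{2\sigma_\theta}{R\sqrt n},\qquad
\Gamma=\min\{G,\;2\lambda W,\;4C+2\mu W\}.
\]
\begin{enumerate}
\item[(i)] Take $C=\infty$, $\lambda=\mu+\frac{\sigma_w}{W}\sqrt{\Ne/n}$,
$\eta=1/(4\lambda)$ and $T=\lfloor\Ne\rfloor$. Then
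\[
\E F(\bar x_{1:N})-f(z^*)\lesssim
\frac{LR^2}{n}+\frac{\sigma_\theta R}{\sqrt n}
+\frac{LW^2}{\Ne\,n}+\frac{\sigma_wW}{\sqrt{\Ne\,n}} .
\]
\item[(ii)] Take any $C$ and any
$\lambda\ge\lambda_w:=\mu+\frac{2\sigma_w}{W}\sqrt{N/n}$. With
$h=\min\{N/\lambda_w,\,W/(4\Gamma\kappa)\}$, take $T=\lceil4\lambda h\rceil$ and
$\eta=h/T$. Then
\begin{equation}\label{eq:refined}
\E F(\bar x_{1:N})-f(z^*)\le
\frac{24L}{n}\Big(R^2+\frac{W^2}{N}\Big)+\frac{3\sigma_\theta R}{\sqrt n}
+\frac{5\sigma_wW}{\sqrt{Nn}}+C_{\rm priv},
\end{equation}
where $C_{\rm priv}=4W(\Gamma\kappa+\tail(C))$. For the best choice of $C$,
\begin{equation}\label{eq:cpriv}
C_{\rm priv}\lesssim\min\Big\{GW\kappa,\;\frac{LW^2\kappa}{n}+W\tau\Big\}.
\end{equation}
\item[(iii)] If $G<\infty$, take $C=\infty$ and
$\lambda=\max\{\lambda_w,G/(W\kappa)\}$ in (ii). Then
$\E f(\bar w,\bar\theta_{1:N})-f(z^*)$ is at most the right side of~\eqref{eq:refined}
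with $C_{\rm priv}=5GW\kappa$.
\end{enumerate}
\end{theorem}

The main step of the proof is a self-bounding inequality (Lemma~\ref{lem:stab}). We
bound the effect of replacing one sample by the generalization gap itself, and then
bound the gap in terms of that effect. No gradient norm appears in either step. A
curvature $\mu$ of order $L/n$ suffices to close this loop, which keeps the messages,
and hence the privacy noise, small.

\paragraph{Comparison to personalized private SGD.}
Let $W,R,\sigma_w,\sigma_\theta$ take their exact values at a minimizer. The bound of
\citet{bietti} with personalization parameter $\alpha$ is
\[
\frac{L\max\{\alpha,1/N\}A^2}{n}+A\sqrt{\frac{\alpha\sigma_w^2+\sigma_\theta^2}{Nn}}
+A\sqrt\alpha\,G\kappa,\qquad A^2=\frac{W^2}{\alpha}+NR^2 .
\]
This is at least~\eqref{eq:old}, by Cauchy--Schwarz for the middle term. Hence parts
(ii) and (iii) are never worse, up to a constant, and part (iii) uses exactly their
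assumptions and output format.

Both parts also reduce the bias $LW^2/n$ by a factor~$N$. The sampling variant in their
Section~5 achieves this reduction with about $Nn$ rounds, whereas part (ii) with
$\lambda=\lambda_w$ uses at most $4N$. Our rounds cost more computation, since every
user solves a strongly convex problem on their whole dataset.

\paragraph{The effect of tails.}
The next lemma makes~\eqref{eq:cpriv} explicit. Write
$\nu_i=\nabla_wf_i(x_i^*,\xi)-\nabla_wf_i(x_i^*)$ for $\xi\sim P_i$.

\begin{lemma}[Bounds on $\tau$]\label{lem:tail}
We always have $\tau\le\sigma_w\sqrt{\kappa/n}$. Suppose further that $\kappa\le1$,
that $\E\|\nu_i\|^2\le\sigma_{\max}^2$ for all~$i$, and that
$\avg_i\E\|\nu_i\|^p\le\sigma_p^p$ for some $p\in[2,\infty]$, where $p=\infty$ means
$\|\nu_i\|\le\sigma_\infty$ almost surely. Then
\[
\tau\lesssim\sigma_{\max}\,\kappa\sqrt{\frac{\log(e/\kappa)}{n}}
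+\sigma_p\Big(\frac{\kappa\log(e/\kappa)}{n}\Big)^{1-1/p}.
\]
\end{lemma}

These two terms have the form found by \citet{lowy} for identical users, but the
moments are now centered and taken at a single point. If $G<\infty$ then
$\sigma_\infty\le2G$, so the uniform bound enters the cost of privacy only at
order~$1/n$.

\section{Minimax Optimality}

Let $\mathcal P(L,\sigma,W,R)$ be the class of additive problems with the following
properties. Each $\ell_i(\cdot,\xi)$ is convex and $L$-smooth. The population losses
have minimizers $u_i^*=w^*+\theta_i^*$ that satisfy Assumption~\ref{ass:ref}, and
$\avg_i\E\|\nabla\ell_i(u_i^*,\xi)\|^2\le\sigma^2$. Let $\mathfrak M$ be the minimax
expected excess risk over this class among $(\epsilon,\delta)$-JDP algorithms. The
algorithms know the loss functions and the four parameters. Define
\[
\Phi(r,k):=\min\Big\{Lr^2,\;\frac{Lr^2}{k}+\frac{\sigma r}{\sqrt k}\Big\}.
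\]

\begin{theorem}[Minimax rate]\label{thm:minimax}
There is an absolute constant $c_0$ such that the following holds. If $\epsilon\le1$
and $e^{-d/c_0}\le\delta\le(\epsilon/d)^2$, then for all $N,n\ge1$ and
$L,\sigma,W,R>0$,
\[
\Phi(R,n)+\Phi(W,\Ne\,n)\;\lesssim\;\mathfrak M\;\lesssim\;\Phi(R,n)+\Phi(W,\Ne\,n).
\]
\end{theorem}

The lower bound applies to every JDP algorithm, including those outside the billboard
model. Its second term holds even when all users have the same distribution.

\section{Heterogeneous Sample Sizes, Unknown Heterogeneity}\label{sec:ext}

Suppose first that user $i$ holds a public number $n_i\ge1$ of samples, and let
$\bar n=\avg_in_i$. As in \citet[Section~5]{bietti}, give user $i$ the weight
$n_i/(N\bar n)$.

\begin{theorem}[Unequal sample sizes]\label{thm:sizes}
Use these weights in $f$, in $F$, and in the averages of per-sample variances that
define $\sigma_w^2$ and $\sigma_\theta^2$. Keep Assumptions~\ref{ass:ref}
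and~\ref{ass:smooth}. Then Algorithm~\ref{alg}, run on the losses $(n_i/\bar n)f_i$
with $G=\infty$, satisfies Theorems~\ref{thm:privacy} and~\ref{thm:main}(i) with $n$
replaced by~$\bar n$.
\end{theorem}

The privacy term in their Theorem~5.2 grows by the factor $\max_in_i/\bar n$. Here the
bound does not depend on the imbalance.

\paragraph{Choosing the level of personalization.}
\citet{bietti} propose adaptive choice of the level of personalization as future work.
We give a batch solution for additive problems.

Let the $\ell_i(\cdot,\xi)$ be convex and $L$-smooth, with population minimizers
$u_i^*\in\B$ and $\avg_i\E\|\nabla\ell_i(u_i^*,\xi)\|^2\le\sigma^2$, where $\sigma>0$.
Put $w^*=\avg_iu_i^*$ and $R^2=\avg_i\|u_i^*-w^*\|^2$. The algorithm knows
$L,\sigma,W$, but not~$R$.

Each user forms three disjoint blocks $S_i,S_i',S_i''$ of $m=\lfloor n/3\rfloor$
samples. Let $\mu=48L/m$ and $s=\sigma/\sqrt m$. Let $J\ge0$ be the least integer with
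$4^J\mu\ge s\sqrt{\Ne}/W$. For $j=0,\dots,J$, put
\[
\lambda_j=4^{J-j}\mu,\qquad \epsilon_j=2^{-1-j/2}\epsilon,
\]
and let $N_j$ be the value of $\Ne$ at privacy level $\epsilon_j$. Define
\[
M_i(w,\lambda;S)=\min_{u\in\B}\Big\{\ell_i(u,S)+\frac\lambda2\|u-w\|^2\Big\}.
\]
The procedure has three steps.
\begin{enumerate}
\item For each $j$, run Algorithm~\ref{alg} on the losses $\ell_i$, with no $\theta$
block, and the data $S_i$. Use $C=\infty$, $\lambda=\lambda_j$, $\Gamma=2\lambda_jW$,
$\eta=1/(4\lambda_j)$, $T=\lfloor N_j\rfloor$, and~\eqref{eq:noise} with $\epsilon_j$.
Call the server's output $\bar w_j$.
\item Users send
$Y_{ij}=M_i(\bar w_j,\lambda_j;S_i')-\min_{u\in\B}\ell_i(u,S_i')$. The server
broadcasts an index $\hat\jmath$ that minimizes $\avg_iY_{ij}+s^2/\lambda_j+\zeta_j'$.
The $\zeta_j'$ are independent centered Gaussians with standard deviations
$4\lambda_jW^2\sqrt{\log(1/\delta)}/(N\epsilon_j)$.
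\item User $i$ outputs the minimizer $\hat u_i$ in
$M_i(\bar w_{\hat\jmath},\lambda_{\hat\jmath};S_i'')$.
\end{enumerate}

\begin{theorem}[Adaptation to heterogeneity]\label{thm:adapt}
Let $n\ge3$ and $\kappa\le1$. The procedure is $(\epsilon,\delta)$-JDP, and
\[
\E\avg_i[\ell_i(\hat u_i)-\ell_i(u_i^*)]\lesssim
\frac{LR^2}{n}+\frac{\sigma R}{\sqrt n}
+\frac{LW^2}{\Ne\,n}+\frac{\sigma W}{\sqrt{\Ne\,n}} .
\]
\end{theorem}

Candidates with more personalization send smaller messages and need less of the privacy
budget. Both the budgets and the selection errors therefore form geometric series, and
the size of the grid does not enter the bound.

\section{Discussion and Conclusion}

For smooth convex losses, the gradient variance at the optimum controls the cost of
user-level privacy as well as the statistical error. In the worst case, this cost
amounts to replacing $N$ by~$\Ne$.

Several questions remain. Our algorithm reuses data and assumes exact local
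minimization, and we do not prove the same rate for a single pass. The lower bound
concerns general additive losses under a variance constraint. It does not rule out
better rates for linear predictors, nor does it show that~\eqref{eq:cpriv} is tight for
every noise distribution. Finally, the adaptive procedure still needs bounds on $L$,
$\sigma$ and~$W$.

\appendix
\section{Proofs of Main Results}\label{app}

We repeatedly use the fact that a convex function $H$ with $\beta$-Lipschitz gradient
satisfies
\begin{equation}\label{eq:coco}
H(x')\ge H(x)+\langle\nabla H(x),x'-x\rangle
+\tfrac1{2\beta}\|\nabla H(x')-\nabla H(x)\|^2 .
\end{equation}

\subsection{Proof of Theorem~\ref{thm:privacy} (privacy)}

\begin{proof}
We use three facts about zero-concentrated DP (zCDP) from \citet{bun}. Adding
$\mathcal N(0,\sigma_\zeta^2I)$ to a query of sensitivity $\Delta$ is
$\Delta^2/(2\sigma_\zeta^2)$-zCDP. The parameters add under adaptive composition.
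Finally, $\varrho$-zCDP implies $(\varrho+2\sqrt{\varrho\log(1/\delta)},\delta)$-DP.

Given $w_t$, the average message has sensitivity $2\Gamma/N$. The broadcasts are
therefore $\varrho$-zCDP with $\varrho=\epsilon^2/(8\log(1/\delta))$. Since
$\epsilon\le\log(1/\delta)$, we have
$\varrho+2\sqrt{\varrho\log(1/\delta)}\le\epsilon/8+\epsilon/\sqrt2\le\epsilon$. The
billboard lemma concludes the proof.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main} (generalization)}

Write $y_{i,t}=x_{i,t}-w_t=(v_{i,t},\theta_{i,t})$, so that $\|v_{i,t}\|\le2W$. The
optimality condition of the local problem is
\begin{equation}\label{eq:foc}
\langle\nabla f_i(x_{i,t},S_i)+\nabla\psi(y_{i,t}),\;x-x_{i,t}\rangle\ge0
\qquad\text{for all }x\in\X .
\end{equation}

\begin{proof}
\emph{Clipping is inactive.} By~\eqref{eq:pen},
$\|\nabla\phi(v_{i,t})\|\le\min\{2\lambda W,4C+2\mu W\}$. Taking
$x=(w_t,\theta_{i,t})$ in~\eqref{eq:foc} gives
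\[
\|\nabla\phi(v_{i,t})\|\,\|v_{i,t}\|=\langle\nabla\phi(v_{i,t}),v_{i,t}\rangle
\le G\|v_{i,t}\|
\]
when $G<\infty$. Hence $\|\nabla\phi(v_{i,t})\|\le\Gamma$ almost surely.

All the tunings satisfy $\eta\lambda\le1/4$ and $\eta T\le N/\mu$. We apply
Lemma~\ref{lem:risk} below with $x_i^*=(w^*,\theta_i^*)$. We have
$\avg_i\psi(x_i^*-w^*)\le\lambda_\theta R^2/2$ and
$d\sigma_\zeta^2=16T\Gamma^2\kappa^2$. The excess risk is therefore at most
\begin{equation}\label{eq:plug}
\frac{24LR^2}{n}+\frac{3\sigma_\theta R}{\sqrt n}+\frac{4\sigma_w^2}{\lambda n}
+\frac{2\sigma_wW}{\sqrt{Nn}}+4W\tail(C)
+\Big[\frac{W^2}{2\eta T}+8\eta T\Gamma^2\kappa^2\Big].
\end{equation}

\emph{Part (i).} Here $\tail(C)=0$, $\Gamma\le2\lambda W$ and $\Ne/2\le T\le\Ne$. If
$\kappa\le1$, then $\kappa\le1/\Ne$, and the bracket is at most
\begin{equation}\label{eq:bracket}
\frac{2\lambda W^2}{T}+8\lambda W^2T\kappa^2\le\frac{12\lambda W^2}{\Ne}.
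\end{equation}
If $\kappa>1$, then $T=1$ and the outputs do not depend on the noise. We may then apply
Lemma~\ref{lem:risk} with $\sigma_\zeta=0$, and the bracket is again replaced by at
most $12\lambda W^2/\Ne$. Substituting $\lambda$ and using $\Ne\le N$ proves (i).

\emph{Part (ii).} Since $\eta T=h$, the bracket is at most
$\lambda_wW^2/(2N)+4W\Gamma\kappa$. Moreover,
\[
\frac{\lambda_wW^2}{2N}=\frac{24LW^2}{Nn}+\frac{\sigma_wW}{\sqrt{Nn}},
\qquad \frac{4\sigma_w^2}{\lambda n}\le\frac{2\sigma_wW}{\sqrt{Nn}} .
\]
This gives~\eqref{eq:refined}. For~\eqref{eq:cpriv}, take either $C=\infty$ or the
minimizer in the definition of~$\tau$.

\emph{Part (iii).} With $C=\infty$ we have $\lambda\|v_{i,t}\|\le G$, so
$\|\bar u_i-\bar w\|\le G/\lambda$. Replacing $\bar u_i$ by $\bar w$ increases $f_i$ by
at most $G^2/\lambda\le GW\kappa$.
\end{proof}

In the next two lemmas, user $i$ may have $n_i$ samples and convex $L_i$-smooth losses.
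The reference points $w^*\in\B$ and $x_i^*\in\X$ are arbitrary, provided that the
losses at $x_i^*$ are integrable. We define $e_i$ and $\tail$ at these points, and
assume that $s_w^2=\avg_i\E\|e_{w,i}\|^2$ and $s_\theta^2=\avg_i\E\|e_{\theta,i}\|^2$
are finite. We assume that clipping is inactive and that
\begin{equation}\label{eq:cond}
\mu\ge48\max_i\frac{L_i}{n_i},\qquad \eta\lambda\le\frac14,\qquad \eta T\le\frac N\mu .
\end{equation}
By strong convexity,
$\mu\|x_{i,t}-x_i^*\|\le\|\nabla f_i(x_i^*,S_i)+\nabla\psi(x_i^*-w_t)\|$. Thus
$x_{i,t}$ is square integrable, and all expectations below are finite. Define
\begin{gather*}
D_{i,t}=\E[f_i(x_{i,t})-f_i(x_{i,t},S_i)],\qquad
Z_{i,t}=-\E\langle e_i,x_{i,t}\rangle,\qquad
\Psi_{i,t}=\E\psi(y_{i,t}),\\
Q_{i,t}=\frac1{2L_in_i}\E\sum_{\xi\in S_i}
\|\nabla f_i(x_{i,t},\xi)-\nabla f_i(x_i^*,\xi)\|^2,
\end{gather*}
and let $D_t,Z_t,\Psi_t,Q_t$ be their averages over~$i$. For $x\in\X$, $w\in\R^d$ and
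$y=x-w$, condition~\eqref{eq:foc} can be rewritten as
\begin{equation}\label{eq:vi}
\langle\nabla f_i(x_{i,t},S_i),x_{i,t}-x\rangle
+\langle\nabla\psi(y_{i,t}),y_{i,t}-y\rangle\le\langle g_{i,t},w_t-w\rangle .
\end{equation}

\begin{lemma}[Risk bound]\label{lem:risk}
Under~\eqref{eq:cond}, for any $\sigma_\zeta\ge0$,
\begin{align*}
&\E\Big[F(\bar x_{1:N})+\tfrac14\avg_i\psi(\bar x_i-\bar w)\Big]-F(x^*_{1:N})\\
&\quad\le\avg_i\psi(x_i^*-w^*)+\frac{4s_\theta^2}{\lambda_\theta}
+\frac{4s_w^2}{\lambda}+\frac{2Ws_w}{\sqrt N}+4W\tail(C)
+\frac{W^2}{2\eta T}+\frac{\eta d\sigma_\zeta^2}{2}.
\end{align*}
\end{lemma}

\begin{proof}
Let $g_t=\avg_ig_{i,t}$ and $\Psi^*=\avg_i\psi(x_i^*-w^*)$. Use~\eqref{eq:vi} at
$(x_i^*,w^*)$, apply~\eqref{eq:coco} to each sample loss, and use the convexity
of~$\psi$. After averaging, this gives
\begin{equation}\label{eq:onestep}
\E F(x_{1:N,t})-F(x^*_{1:N})-D_t+Q_t+\Psi_t-\Psi^*\le\E\langle g_t,w_t-w^*\rangle .
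\end{equation}
Since $\phi$ is nonnegative and $\lambda$-smooth, $\|\nabla\phi\|^2\le2\lambda\phi$.
Hence $\E\|g_t\|^2\le2\lambda\Psi_t$. Expanding $\|w_{t+1}-w^*\|^2$, using that the
projection is nonexpansive, and telescoping, we get
\begin{equation}\label{eq:regret}
\sum_{t<T}\E\langle g_t,w_t-w^*\rangle
\le\frac{W^2}{2\eta}+\frac14\sum_{t<T}\Psi_t+\frac{T\eta d\sigma_\zeta^2}{2}.
\end{equation}

Next we bound $Z_t$. For $0\le a\le4C$, definition~\eqref{eq:pen} gives
\[
a\|v\|-\phi(v)\le\int_0^\infty(a-\lambda r)_+\,dr=\frac{a^2}{2\lambda}.
\]
Take $a=4\min\{\|e_{w,i}\|,C\}$, recall that $\|v_{i,t}\|\le2W$, and apply Young's
inequality in the $\theta$ block. Then
\[
4|\langle e_i,y_{i,t}\rangle|\le\psi(y_{i,t})
+\frac{8\|e_{\theta,i}\|^2}{\lambda_\theta}+\frac{8\|e_{w,i}\|^2}{\lambda}
+8W(\|e_{w,i}\|-C)_+ .
\]
The $e_i$ are independent and centered, so
$\E|\langle\avg_ie_{w,i},w_t\rangle|\le Ws_w/\sqrt N$. Since $x_{i,t}=w_t+y_{i,t}$,
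\begin{equation}\label{eq:Z}
2|Z_t|\le\frac{\Psi_t}{2}+\frac{4s_\theta^2}{\lambda_\theta}+\frac{4s_w^2}{\lambda}
+4W\tail(C)+\frac{2Ws_w}{\sqrt N}.
\end{equation}

Sum~\eqref{eq:onestep} over $t$, and apply~\eqref{eq:regret}, Lemma~\ref{lem:stab} and
then~\eqref{eq:Z}. The terms $Q_t$ cancel, and $\frac14\sum_t\Psi_t$ remains on the
left. Dividing by $T$ and using Jensen's inequality finishes the proof.
\end{proof}

\begin{lemma}[Self-bounding stability]\label{lem:stab}
Under~\eqref{eq:cond}, for any deterministic starting point $w_0\in\B$,
\[
\sum_{t<T}D_t\le\sum_{t<T}\big(2|Z_t|+Q_t\big).
\]
\end{lemma}

\begin{proof}
Fix $i$ and replace the first sample $\xi$ of $S_i$ by an independent copy $\xi'$.
Primes denote the run on the modified data with the same noise vectors. The algorithm
is symmetric in the samples of $S_i$. Moreover, $x_{i,t}'$ is independent of $\xi$ and
has the law of $x_{i,t}$. Therefore
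\begin{equation}\label{eq:sym}
D_{i,t}=\E[f_i(x_{i,t}',\xi)-f_i(x_{i,t},\xi)],\qquad
Z_{i,t}=\E\langle\nabla f_i(x_i^*,\xi),x_{i,t}'-x_{i,t}\rangle .
\end{equation}

\emph{The gap bounds the displacement.} Fix $t$ and omit it from the notation. For each
user $k$, let
\[
\pi_k=\langle\nabla\psi(y_k)-\nabla\psi(y_k'),y_k-y_k'\rangle .
\]
Strong convexity gives $\pi_k\ge\mu\|y_k-y_k'\|^2$. Applying~\eqref{eq:coco} to $\phi$
in both directions gives $\pi_k\ge\|g_k-g_k'\|^2/\lambda$.

Apply~\eqref{eq:vi} to each run at the iterates of the other, use the convexity of the
losses, and add. We obtain
\[
\langle g_k-g_k',w-w'\rangle\ge\pi_k+
\big[f_k(x_k,S_k)-f_k(x_k',S_k)+f_k(x_k',S_k')-f_k(x_k,S_k')\big].
\]
The bracket vanishes for $k\ne i$. For $k=i$ it equals
\[
-\frac1{n_i}\big[f_i(x_i',\xi)-f_i(x_i,\xi)+f_i(x_i,\xi')-f_i(x_i',\xi')\big],
\]
whose expectation is $-2D_{i,t}/n_i$ by~\eqref{eq:sym} and symmetry. Also,
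\[
\eta^2\|\avg_k(g_k-g_k')\|^2\le\eta^2\lambda\avg_k\pi_k\le\eta\avg_k\pi_k .
\]
Expanding the server's update and dropping the terms $\pi_k\ge0$ with $k\ne i$, we get
\[
\E\|w_{t+1}-w_{t+1}'\|^2\le\E\|w_t-w_t'\|^2
-\frac{\eta\mu}{N}\E\|y_{i,t}-y_{i,t}'\|^2+\frac{4\eta}{Nn_i}D_{i,t}.
\]
Let $A_{i,t}=\sum_{r<t}D_{i,r}$. Summing the last inequality shows that
$A_{i,t}\ge0$. Since $\eta/N\le1/(\mu T)$, it also shows that
\begin{equation}\label{eq:move}
\E\|w_t-w_t'\|^2\le\frac{4A_{i,t}}{\mu n_iT},\qquad
\sum_{r<t}\E\|y_{i,r}-y_{i,r}'\|^2\le\frac{4A_{i,t}}{\mu n_i}.
\end{equation}

\emph{The displacement bounds the gap.} Let $\Delta=x_{i,t}'-x_{i,t}$. By smoothness
and Young's inequality,
\[
f_i(x_{i,t}',\xi)-f_i(x_{i,t},\xi)\le\langle\nabla f_i(x_i^*,\xi),\Delta\rangle
+\frac{\|\nabla f_i(x_{i,t},\xi)-\nabla f_i(x_i^*,\xi)\|^2}{4L_i}
+\frac{3L_i}{2}\|\Delta\|^2 .
\]
Taking expectations and using~\eqref{eq:sym} gives
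\[
D_{i,t}\le Z_{i,t}+\tfrac12Q_{i,t}
+3L_i\big(\E\|w_t-w_t'\|^2+\E\|y_{i,t}-y_{i,t}'\|^2\big).
\]
Sum over rounds and insert~\eqref{eq:move}. Since $12L_i/(\mu n_i)\le1/4$,
\[
A_{i,t}\le\sum_{r<t}\big(Z_{i,r}+\tfrac12Q_{i,r}\big)
+\frac14\Big(\frac1T\sum_{r<t}A_{i,r}+A_{i,t}\Big).
\]
Now average over $i$, and let $A=\max_{t\le T}\avg_iA_{i,t}$. Then
$A\le\sum_{r<T}(|Z_r|+\frac12Q_r)+A/2$. The claim follows because
$\sum_{t<T}D_t\le A$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:tail} (bounds on $\tau$)}

\begin{proof}
For the first claim, use $(a-C)_+\le a^2/(4C)$ with $C=\sigma_w/(2\sqrt{n\kappa})$.

For the second, fix $B>0$ and let $\nu_i'$ be the centered version of
$\nu_i\mathbf 1\{\|\nu_i\|\le B\}$. Then $\|\nu_i'\|\le2B$ and
$\E\|\nu_i'\|^2\le\sigma_{\max}^2$. Let $e_i'$ be the average of $\nu_i'$ over $S_i$.
Then
\[
\avg_i\E\|e_{w,i}-e_i'\|\le2\sigma_p^pB^{1-p}.
\]
Bernstein's inequality in Hilbert space \citep{pinelis} states that the mean of $n$
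independent centered vectors, with norms at most $b$ and second moments at most $v$,
has norm above $r$ with probability at most $2\exp(-nr^2/(2v+2br/3))$. Hence
\[
\Pr[\|e_i'\|>r(a)]\le2e^{-a},\qquad r(a):=2\sigma_{\max}\sqrt{a/n}+4Ba/n .
\]
Let $a_0=\log(e/\kappa)\ge1$. The function $r$ is concave and subadditive, so
$\Pr[\|e_i'\|>r(a_0)+r(a)]\le\kappa e^{-a}$. Integrating gives
\[
\E(\|e_i'\|-r(a_0))_+\le\kappa\int_0^\infty r(a)e^{-a}\,da\le\kappa\,r(1).
\]
Taking $C=r(a_0)$, we get $\tau\le2\kappa\,r(a_0)+2\sigma_p^pB^{1-p}$. It remains to
choose $B=\sigma_p(n/(\kappa a_0))^{1/p}$. For $p=\infty$, take $B=\sigma_\infty$, in
which case the truncation error is zero.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:minimax} (minimax rate)}

\begin{proof}
\emph{Upper bound.} The additive losses are $2L$-smooth in $(w,\theta_i)$, so
Theorem~\ref{thm:main}(i) applies. Consider the two blocks, with $(r,k)=(R,n)$ and
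$(r,k)=(W,\Ne n)$. If $\sigma\le Lr\sqrt k$, then
$Lr^2/k+\sigma r/\sqrt k\le2\Phi(r,k)$, and we keep the block of the reference point.
Otherwise $\Phi(r,k)=Lr^2$, and we set that block to zero.

By smoothness, this raises the reference risk by at most the sum of $Lr^2$ over the
removed blocks. Since $Lr\le\sigma$ for these blocks, the average gradient variance at
the new point is at most $10\sigma^2$. Apply Theorem~\ref{thm:main}(i) at the new
point, with arbitrarily small radii for the removed blocks.

\medskip
\emph{Lower bound: the local term.} Let $q=1/(2n)$, fix a unit vector $a$, and draw
independent uniform signs $\chi_i$. A sample of user $i$ equals $\chi_ia$ with
probability $q$, and $0$ otherwise. Consider the two losses
\[
\frac\beta2\|u-R\xi/q\|^2\quad\text{with }\beta=\min\{L,\sigma\sqrt q/R\},
\qquad\text{and}\qquad \frac L2\mathbf 1\{\xi\ne0\}\|u-R\xi\|^2 .
\]
Both problems belong to the class, with $w^*=0$ and $u_i^*=R\chi_ia$. Their excess
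risks for user $i$ are $\frac\beta2\|u-u_i^*\|^2$ and $\frac{qL}2\|u-u_i^*\|^2$.

With probability at least $1/2$, all samples of user $i$ are zero. On this event
$\chi_i$ remains uniform and is independent of the data. Any output $\hat u_i$ thus has
$\E\|\hat u_i-u_i^*\|^2\ge R^2/2$. Hence
$\mathfrak M\gtrsim\beta R^2+qLR^2\gtrsim\Phi(R,n)$.

\medskip
\emph{Lower bound: instances for the shared term.} Write $\Lambda=\log(1/\delta)\ge1$.
Since $\epsilon\le1$, we have $\kappa\ge1/N$, and so $1/\Ne=\min\{1,\kappa\}$. Take
$c_0\ge120^2$ and set
\[
k=\Big\lfloor\frac{\sqrt{d/\Lambda}}{120}\Big\rfloor\ge1,\qquad
q=\frac{1}{2000\,\Ne\,n},\qquad r=\frac W2 .
\]
Draw independent $\omega_0,\dots,\omega_k\sim\mathcal N(0,I_d/d)$. Put
$a_j=\omega_0+\omega_j$ for $1\le j\le k$, and $\bar a=\frac1k\sum_ja_j$. Every sample
of every user receives an independent label, which is $0$ with probability $1-q$ and
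otherwise uniform on $\{1,\dots,k\}$. The sample is $0$ for label $0$ and $a_j$ for
label~$j$.

Let $\mathcal G$ be the event that $\|\omega_j\|\le1.1$ and $\|a_j\|\le1.5$ for
all~$j$. The variables $\|\omega_j\|^2$ and $\|a_j\|^2$ have means $1$ and $2$ and
variances at most $8/d$. By Chebyshev's inequality,
$\Pr[\mathcal G^c]\lesssim k/d\le d^{-1/2}$. As $d\ge c_0$, we can choose $c_0$ so that
$7\sqrt{\Pr[\mathcal G^c]}\le0.1$.

With $\beta=\min\{L,\sigma\sqrt q/W\}$, consider the losses
\[
\ell^{A}(u,\xi)=\frac\beta2\|u-r\xi/q\|^2,\qquad
\ell^{B}(u,\xi)=\frac L2\mathbf 1\{\xi\ne0\}\big(\|u-r\xi\|-1.1r\big)_+^2 .
\]
Both are convex and $L$-smooth, the second being a multiple of the squared distance to
a ball. On $\mathcal G$, both problems belong to the class with $\theta_i^*=0$:
\begin{itemize}
\item Problem $A$ has minimizer $r\bar a$, gradient variance at most
$\beta^2W^2/q\le\sigma^2$, and excess risk $\frac{\beta r^2}2\|u/r-\bar a\|^2$.
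\item Problem $B$ has minimizer $r\omega_0$, at which all losses and gradients vanish.
Its excess risk is $\frac{qLr^2}{2k}\sum_j(\|u/r-a_j\|-1.1)_+^2$.
\end{itemize}

\emph{A private output is weakly correlated with the $a_j$.} Fix either loss, a JDP
algorithm, and a user~$i$. Condition on the event that all labels of user $i$ are $0$.
This event has probability at least $1/2$ and is independent of the $\omega_j$ and of
the other users' labels. Let $b$ be the projection of $\hat u_i/r$ onto the ball of
radius~$2$. By JDP, $b$ is $(\epsilon,\delta)$-DP with respect to every user other
than~$i$.

Fix $j\ge1$, and let $g$ be the number of samples with label $j$. It is binomial. Since
$k\ge\sqrt{d/\Lambda}/240$, its mean is at most $Nnq/k\le\Lambda/(8\epsilon)$. Hence
\[
\E e^{\epsilon g}\le e^{2\epsilon\E g}\le\delta^{-1/4}.
\]
Let $b'$ be the output obtained when $\omega_j$ is replaced by an independent copy.
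This changes the data of at most $g$ users, none of whom is~$i$. Given the labels and
all the Gaussian vectors, iterating the definition of DP yields
\[
\Pr[b\in E]\le e^{\epsilon g}\big(\Pr[b'\in E]+\delta/\epsilon\big)
\qquad\text{for every event }E .
\]
Let $t=2\sqrt{2\Lambda/d}$. Given only the labels, $b'$ is independent of $\omega_j$,
so $\Pr[\langle b',\omega_j\rangle>t]\le\delta$. Averaging over the Gaussian vectors
and then over the labels gives
\[
\Pr[\langle b,\omega_j\rangle>t]\le\delta^{-1/4}(\delta+\delta/\epsilon)\le2/d,
\]
where we used $\delta^{3/4}\le\epsilon/d$. By Cauchy--Schwarz,
\[
\E\langle b,\omega_j\rangle\le t+2\sqrt{2/d}\le6\sqrt{\Lambda/d}.
\]
The vector $\omega_0-\sum_{j\ge1}\omega_j$ is jointly Gaussian with the $a_j$ and
uncorrelated with them, so it is independent of~$b$. Thus
$\E\langle b,\omega_0\rangle=\sum_{j\ge1}\E\langle b,\omega_j\rangle$, and
\[
\E\langle b,a_j\rangle\le6(k+1)\sqrt{\Lambda/d}\le0.1\qquad\text{for every }j .
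\]

\emph{From correlation to risk.} Let $a\in\{a_1,\dots,a_k,\bar a\}$. On $\mathcal G$ we
have $\|a\|\le1.5$, so
\[
\|\hat u_i/r-a\|\ge\|b-a\|\ge\langle a-b,a\rangle/1.5 .
\]
The variable $|\langle a-b,a\rangle|\le\|a\|^2+2\|a\|$ has $L^2$ norm at most
$2\sqrt3+2\sqrt2<7$. Consequently,
\[
\E\big[\mathbf 1_{\mathcal G}\|\hat u_i/r-a\|\big]
\ge\frac{\E\|a\|^2-0.1-7\sqrt{\Pr[\mathcal G^c]}}{1.5}
\ge\frac{\E\|a\|^2-0.2}{1.5}.
\]
The right side is at least $1/2$ for $a=\bar a$, and equals $1.2$ for $a=a_j$. By
Jensen's inequality,
\[
\E\big[\mathbf 1_{\mathcal G}\|\hat u_i/r-\bar a\|^2\big]\ge\tfrac14,\qquad
\E\big[\mathbf 1_{\mathcal G}(\|\hat u_i/r-a_j\|-1.1)_+^2\big]\ge\tfrac1{100}.
\]
Removing the conditioning loses a factor of at most $2$. The worst-case risk is at
least the expectation of $\mathbf 1_{\mathcal G}$ times the excess risk. Averaging over
$i$ and using both problems gives
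\[
\mathfrak M\gtrsim\beta W^2+qLW^2\gtrsim\Phi(W,\Ne\,n).\qedhere
\]
\end{proof}

\subsection{Proof of Theorem~\ref{thm:sizes} (unequal sample sizes)}

\begin{proof}
The rescaled losses have smoothness $L_i=Ln_i/\bar n$, so $L_i/n_i=L/\bar n$. If
$\sigma_{w,i}^2$ is the per-sample variance of user $i$ before rescaling, then
\[
s_w^2=\avg_i\frac{n_i^2}{\bar n^2}\cdot\frac{\sigma_{w,i}^2}{n_i}
=\frac1{\bar n}\sum_i\frac{n_i}{N\bar n}\,\sigma_{w,i}^2\le\frac{\sigma_w^2}{\bar n}.
\]
The same holds for $s_\theta^2$. Lemma~\ref{lem:risk} therefore gives~\eqref{eq:plug}
with $\bar n$ in place of $n$, and the rest of the proof is unchanged. The privacy
proof does not involve the sample sizes.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:adapt} (adaptation to heterogeneity)}

\begin{proof}
\emph{Privacy.} On every dataset, $0\le Y_{ij}\le2\lambda_jW^2$. Hence the $j$th run
and the $j$th score are each $\epsilon_j^2/(8\log(1/\delta))$-zCDP. Since
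$2\sum_j\epsilon_j^2\le\epsilon^2$, the proof of Theorem~\ref{thm:privacy} applies.

\medskip
\emph{A surrogate for the risk.} Let $F^*=\avg_i\ell_i(u_i^*)$. Fix $w\in\B$ and
$\lambda\ge\mu$, and give each user a fresh sample $S$ of size~$m$. Let $\hat u_i$
attain $M_i=M_i(w,\lambda;S)$. The vector $e_i=\nabla\ell_i(u_i^*,S)$ is centered, and
$\avg_i\E\|e_i\|^2\le s^2$. Define
\begin{align*}
K=K(w,\lambda)&:=\avg_i\E M_i-F^*+s^2/\lambda,\\
B_i&:=\ell_i(\hat u_i,S)-\ell_i(u_i^*,S)-\langle e_i,\hat u_i-u_i^*\rangle\ge0,\\
X_i&:=M_i-\ell_i(u_i^*,S)-\langle e_i,w-u_i^*\rangle+\frac{\|e_i\|^2}{2\lambda}
=B_i+\frac\lambda2\Big\|\hat u_i-w+\frac{e_i}\lambda\Big\|^2 .
\end{align*}
Taking expectations, we find
\begin{equation}\label{eq:K}
0\le\avg_i\E B_i\le\avg_i\E X_i\le K-\frac{s^2}{2\lambda}.
\end{equation}
Apply Lemma~\ref{lem:stab} with $T=1$, $\eta=1/(4\lambda)$, $w_0=w$ and $x_i^*=u_i^*$.
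By~\eqref{eq:coco} and~\eqref{eq:K}, $Q_0\le\avg_i\E B_i\le K$. Since
$\E\langle e_i,w\rangle=0$, Young's inequality gives $2|Z_0|\le\Psi_0+2s^2/\lambda$.
Therefore
\begin{equation}\label{eq:finetune}
\E\avg_i\ell_i(\hat u_i)-F^*=\avg_i\E M_i-\Psi_0+D_0-F^*\le2K+s^2/\lambda\le4K .
\end{equation}
Let $K_j=K(\bar w_j,\lambda_j)$. The third block is independent of the first two steps,
so by~\eqref{eq:finetune} it suffices to bound $\E K_{\hat\jmath}$.

\medskip
\emph{Selection.} In the same notation, let $Y_i=M_i-\min_{u\in\B}\ell_i(u,S)$. By
convexity, $\min_{u\in\B}\ell_i(u,S)\ge\ell_i(u_i^*,S)-2W\|e_i\|$. Hence
$Y_i\le X_i+4W\|e_i\|$. Combining this with $0\le Y_i\le2\lambda W^2$ gives
\[
Y_i^2\le\big(\min\{X_i,2\lambda W^2\}+4W\|e_i\|\big)^2
\le4\lambda W^2X_i+32W^2\|e_i\|^2 .
\]
By~\eqref{eq:K}, $\avg_i\E Y_i^2\le68\lambda W^2K$.

Condition on the first step. The $j$th score equals $K_j+c+\Delta_j+\zeta_j'$, where
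$c$ does not depend on $j$ and $\Delta_j=\avg_i(Y_{ij}-\E Y_{ij})$. Independence across
users gives $\E\Delta_j^2\le68\lambda_jW^2K_j/N$. Note that $K_j>0$ by~\eqref{eq:K},
and put
\[
\Xi=\sum_j\Big(\frac{\Delta_j^2}{2K_j}+|\zeta_j'|\Big).
\]
Since $|\Delta_j|\le K_j/2+\Delta_j^2/(2K_j)$, the $j$th score is within $K_j/2+\Xi$ of
$K_j+c$. It follows that $K_{\hat\jmath}\le3K_j+4\Xi$ for every~$j$. Moreover,
$\lambda_j=4^{-j}\lambda_0$ and $\kappa\le1$ give
\[
\E\Xi\le\sum_j\lambda_jW^2\Big(\frac{34}{N}+8\cdot2^{j/2}\kappa\Big)
\lesssim\frac{\lambda_0W^2}{\Ne}.
\]

\emph{A good candidate.} The local outputs $\bar u_{i,j}$ of run $j$ are feasible in
$M_i$ and independent of the fresh sample. Hence
\[
K_j\le\avg_i\Big[\ell_i(\bar u_{i,j})-\ell_i(u_i^*)
+\frac{\lambda_j}{2}\|\bar u_{i,j}-\bar w_j\|^2\Big]+\frac{s^2}{\lambda_j}.
\]
The excess risks here are nonnegative. The expectation of the average is therefore at
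most four times the left side of Lemma~\ref{lem:risk}, applied with $x_i^*=u_i^*$ and
$w^*=\avg_iu_i^*$.

As in the proof of Theorem~\ref{thm:main}(i), the last two terms of that lemma
contribute at most $12\lambda_jW^2/N_j$. This is at most $24\lambda_0W^2/\Ne$, because
$N_j\ge2^{-1-j/2}\Ne$. Thus, for every $j$,
\[
\E K_{\hat\jmath}\lesssim\lambda_jR^2+\frac{s^2}{\lambda_j}+\frac{sW}{\sqrt N}
+\frac{\lambda_0W^2}{\Ne}.
\]
Let $\rho^2=R^2+W^2/\Ne$ and $\lambda^*=\max\{\mu,s/\rho\}$. Then
$\lambda_J\le\lambda^*\le\lambda_0$, so some $\lambda_j$ lies in
$[\lambda^*,4\lambda^*]$. By the choice of $J$,
$\lambda_0\le\max\{\mu,4s\sqrt{\Ne}/W\}$. Hence
$\E K_{\hat\jmath}\lesssim\mu\rho^2+s\rho$. Since $m\ge n/5$, this is the claimed bound.
\end{proof}

\end{document}
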